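# The Price of Monotonicity in Swap Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial online learning with $K$ arms and $T$ rounds under an incentive constraint. An algorithm is *monotone* if raising the past rewards of an arm never lowers its probability of being selected. It is *group monotone* if the same holds for every set of arms, as is needed when one agent may own several. Collina, Gupta and Roth (2024) showed that monotonicity is compatible with vanishing swap regret, but their algorithm converges exponentially more slowly than the classical ones. We ask whether a slowdown is necessary. For group monotonicity we settle the question: for every fixed $K\ge4$, the minimax swap regret is $T/(\log T)^{\Theta(1)}$, against $\Theta(\sqrt T)$ without the constraint. For plain monotonicity, we prove that the optimal rate $\widetilde O(\sqrt{KT})$ is unattainable. Both lower bounds hold for randomized algorithms with full information against an oblivious adversary.

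## 1 Introduction

In adversarial online learning, a player repeatedly selects one of $K$ arms and collects its reward. The player has low *swap regret* if little could have been gained by replacing every play of an arm $a$ with some other arm $\phi(a)$. This guarantee underlies convergence to correlated equilibria (Foster and Vohra, 1997; Hart and Mas-Colell, 2000). With full information it can be achieved at rate $O(\sqrt{KT\log K})$ (Blum and Mansour, 2007).

When the arms are agents competing for a contract, the selection rule also sets their incentives. If a better performance today can reduce an agent's chances tomorrow, the agent has a reason to hold back. Collina, Gupta and Roth (2024) therefore ask for algorithms that are monotone. They show that a monotone algorithm with no swap regret lets a principal offer limited-liability contracts to non-myopic agents and still compete with the best of them. They also show that the Blum–Mansour algorithm is not monotone. In its place they use the TreeSwap algorithm of Dagan et al. (2024) and Peng and Rubinstein (2024), whose guarantee needs a number of rounds exponential in $1/\varepsilon$ to reach average swap regret $\varepsilon$.

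This leaves open whether monotone selection can be as fast as unconstrained selection. We show that it cannot. If the incentive must also hold for agents who own several arms, the slowdown is exponential already with four arms.

## 2 Problem Statement

An oblivious adversary fixes a table $r\in[0,1]^{T\times K}$, with one row per round and one column per arm. The interaction is given in Model 1.

> **Model 1: Adversarial online learning**
> 1. The player commits to a randomized algorithm, which may depend on $K$ and $T$.
> 2. The adversary fixes $r$.
> 3. For $t=1,\dots,T$, the player selects $a_t$, earns $r_t(a_t)$ and observes the row $r_t$.

Let $p_t(a;r)=\mathbb P(a_t=a)$, where the probability is over all the randomness of the algorithm, and let $p_t(S;r)=\sum_{a\in S}p_t(a;r)$. The only property of the protocol that our lower bounds use is that **$p_t(\cdot\,;r)$ depends only on the rows before $t$**. They therefore also apply under bandit feedback, where the player sees only $r_t(a_t)$.

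We call $\sum_{t\in A}p_t(a;r)$ the *mass* of arm $a$ on a set $A$ of rounds.

### 2.1 Monotone Selection

Write $r\le_S r'$ if $r\le r'$ entrywise and the two tables agree on all columns outside $S$.

**Definition 1.** An algorithm is *monotone* if $p_t(a;r)\le p_t(a;r')$ for all $t$, all $a$ and all $r\le_{\{a\}}r'$. Its *spillover* is
$$\sigma=\sup\big\{\,p_t(S;r)-p_t(S;r')\ :\ t\le T,\ S\text{ a set of arms},\ r\le_S r'\,\big\}\ \ge 0 .$$
It is *group monotone* if $\sigma=0$.

Monotonicity is the requirement of Collina, Gupta and Roth. Group monotonicity is the same requirement at the level of agents, when the player does not know which arms share an owner. Equivalently, raising the reward of one arm never raises the probability of a different arm.

Many standard algorithms are group monotone. Suppose that an algorithm draws a random seed, gives each arm an index that is nondecreasing in that arm's own past rewards and independent of the other columns, and plays the largest index, breaking ties in a fixed order. Raising the columns in $S$ can then only move the selection into $S$. This covers:

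- exponential weights and follow-the-perturbed-leader;
- their versions with preset discounts, windows or restarts;
- all mixtures of these with preset weights, including TreeSwap over exponential weights.

### 2.2 Player's Swap Regret

Define
$$R_a(r)=\max_b\sum_{t=1}^T p_t(a;r)\big(r_t(b)-r_t(a)\big)\ \ge0,\qquad \mathcal R_T=\sup_r\sum_a R_a(r).$$
Here the swap is chosen after averaging over the player's randomness. Choosing it after seeing the realized plays can only increase the expected regret, so the lower bounds hold for that definition too.

### 2.3 Related Work

The closest work is that of Collina, Gupta and Roth (2024), described above. It rules out one particular fast algorithm by a numerical example. We know of no earlier lower bound on the swap regret of monotone or group-monotone algorithms beyond the bounds that hold for all algorithms.

Such general bounds were proved by Blum and Mansour (2007), Ito (2020), Dagan et al. (2024) and Peng and Rubinstein (2024). The last two papers use trees of nested time intervals to force regret $T/\mathrm{polylog}\,T$ against an oblivious adversary. Their constructions spend new arms on every node of the tree. This cannot be avoided, since unconstrained regret of that size requires $K\ge T/\mathrm{polylog}\,T$. The top levels of our construction in Section 5 adapt their idea of a tree with randomly skipped branches.

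Monotonicity has also been studied for external regret, in truthful pay-per-click auctions (Babaioff, Sharma and Slivkins, 2014; Babaioff, Kleinberg and Slivkins, 2015). There it is imposed with respect to a bid that scales a whole column. Slivkins (2011) asked for the optimal adversarial regret under that constraint, and a recent preprint (arXiv:2612.32604) addresses his question. That line of work does not concern swap regret.

### 2.4 Objectives and Challenges

We seek lower bounds at horizons much longer than the number of arms. The adversary must then reuse its arms. An unconstrained player notices when an arm keeps appearing next to a slightly better one, and stops playing it. A proof has to use monotonicity to block this kind of learning.

A second difficulty is quantitative. Our arguments pass through logarithmically many time scales. Losing a constant factor at each scale would give only a polynomial bound, so each step must lose a small additive amount.

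### 2.5 Contributions

1. Every group-monotone algorithm with $K\ge4$ has swap regret $\Omega(T/\log^8T)$ (Theorem 4.1). TreeSwap is therefore optimal in this class up to the power of the logarithm.
2. Every monotone algorithm with $K\ge 4$ and swap regret $T^{1-\alpha}$ has spillover $\Omega(\alpha)$ (Corollary 4.3).
3. No monotone algorithm has swap regret $\sqrt{KT}\,\mathrm{polylog}(KT)$ for all $K$ and $T$ (Theorem 5.1).

*Table 1: Swap regret with full information.*

| Requirement | Upper bound | Lower bound |
|---|---|---|
| None | $O(\sqrt{KT\log K})$ | $\widetilde\Omega(\sqrt{KT})$ for $T\ge K$ |
| Monotone | $O(T\log\log T/\log T)$ for fixed $K$ | $\sqrt{KT}\,K^{c/\log\log K}$ at some $T\le K^2$ (new) |
| Group monotone | $O(T\log\log T/\log T)$ for fixed $K$ | $\Omega(T/\log^8T)$ for all $K\ge4$ (new) |

## 3 The Adversary's Construction

This section describes the four-arm instances. Fix an integer $n$ with $2\le n\le T$ and put
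$$d=\lfloor\log_nT\rfloor,\qquad N=n^d,\qquad \delta=\frac1{200\,nd^2},\qquad f=\frac{\delta^2}{100\,d},\qquad v_h=\frac12+(h+1)\delta .$$
Only the first $N$ rounds and the arms $0,1,2,3$ carry nonzero rewards. Arm $0$ pays $1/2$ in each of these rounds. We say that an arm *pays $v$ on $A$* if it pays $v$ in the rounds of $A$ and $0$ elsewhere.

For $0\le h\le d$, divide $\{1,\dots,N\}$ into $n^h$ equal intervals, called the *slots of level $h$*. For $h<d$, each slot consists of $n$ slots of the next level, called its *pieces*. Let $\mathcal D_h$ be the law of a random set that contains each slot of level $h$ independently with probability $f$.

**The tracking probability.** Let $Q^h_a(t;A)$ be the probability of playing $a$ at time $t$ when $a$ pays $v_h$ on $A$ and all arms other than $0$ and $a$ pay nothing. Put $i_h=1$ for even $h$ and $i_h=2$ for odd $h$, and define
$$w_h=\frac1{fN}\ \mathbb E_{A\sim\mathcal D_h}\sum_{t\in A}Q^h_{i_h}(t;A).$$
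This is the probability that the player catches a rare burst of length $N/n^h$. Low regret forces $w_0\approx1$, because the burst lasts for all $N$ rounds. It also forces $w_d\approx0$, because bursts of one round cannot be predicted. We show that a group-monotone algorithm with low regret must satisfy $w_{h+1}\gtrsim w_h$, which is a contradiction.

**Passing to the next scale.** Fix $h<d$ and a piece index $u\in\{1,\dots,n\}$, and write $i=i_h$ and $j=i_{h+1}$. For each slot $s$ of level $h$, draw independent bits $\xi_s\sim\mathrm{Ber}(2f)$ and $c_s\sim\mathrm{Ber}(1/2)$.

**Definition 2.** Define three sets of rounds:

- $X$ is the union of the slots with $\xi_s=1$;
- $G$ is the union of the slots with $c_s=1$ and of the first $u-1$ pieces of every slot;
- $J$ is the union of the $u$-th pieces of the slots with $\xi_s=1$ and $c_s=0$.

Let $I=(G\cap X)\cup J$. In the table $r$, arm $i$ pays $v_h$ on $I$, arm $j$ pays $v_{h+1}$ on $J$, and arm $3$ pays $v_{h+1}$ on $G$. The table $r^+$ is the same, except that arm $i$ pays $v_h$ on all of $G\cup J$.

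In $r^+$, arm $3$ beats arm $i$ on almost all of the rounds where $i$ pays, so the player cannot select $i$ on $G$. By monotonicity it cannot do so in $r$ either. Arm $i$ then builds no lead over arm $j$, so it cannot be selected on $J$, where $j$ is better.

The probability that used to track the long bursts of $i$ must go somewhere else on $J$. Group monotonicity keeps it from returning to arm $0$, and arm $3$ pays nothing there. It therefore goes to the short bursts of $j$.

## 4 Group-Monotone Algorithms

**Theorem 4.1 (Regret Lower Bound).** *Let $K\ge4$, $2\le n\le T$ and $d=\lfloor\log_nT\rfloor$. Every monotone algorithm with spillover $\sigma\le1/(10d)$ satisfies*
$$\mathcal R_T\ \ge\ 10^{-11}\,\frac{T}{n^5d^8}.$$
*In particular, taking $n=2$, every group-monotone algorithm has $\mathcal R_T=\Omega(T/\log^8T)$.*

*Proof.* See Appendix C. ∎

With four arms, a group-monotone player thus needs $\exp(\Omega(\varepsilon^{-1/8}))$ rounds to guarantee average swap regret $\varepsilon$. An unconstrained player needs $O(\varepsilon^{-2})$ rounds.

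**Tightness of Regret.** The next statement follows from the known analysis of TreeSwap. We include a proof to verify group monotonicity under bandit feedback.

**Proposition 4.2.** *For every fixed $K$, some group-monotone algorithm with bandit feedback has $\mathcal R_T=O(T\log\log T/\log T)$.*

*Proof.* See Appendix B. ∎

The minimax rate for fixed $K\ge4$ is therefore $T/(\log T)^{\Theta(1)}$ under both kinds of feedback. Some condition on $K$ is needed. With two arms, $R_a$ is the positive part of the external regret against the other arm, so exponential weights is group monotone with swap regret $O(\sqrt T)$.

**Spillover Bounds.** The theorem also constrains monotone algorithms that are not group monotone. A polynomial rate requires a violation of group monotonicity whose size does not vanish with $T$.

**Corollary 4.3.** *Let $K\ge4$ and $\alpha\in(0,1]$. For all $T\ge T_0(\alpha)$, every monotone algorithm with $\mathcal R_T\le T^{1-\alpha}$ has spillover $\sigma>\alpha/60$.*

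*Proof.* See Appendix C.3. ∎

## 5 Regret Analysis for Arbitrary Monotone Algorithms

We now drop every assumption on spillover, so the probability of an arm may depend arbitrarily on the other columns.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $K$ there is a horizon $T\in[K,K^2]$ at which every monotone algorithm satisfies*
$$\mathcal R_T\ \ge\ \frac{T}{6(\log_2K)^{15}}\ \ge\ \sqrt{KT}\cdot K^{c/\log\log K}.$$

*Proof.* See Appendix D. ∎

The factor $K^{c/\log\log K}$ eventually exceeds every power of $\log(KT)$. Hence the rate of Blum and Mansour cannot be matched by a monotone algorithm, even up to logarithmic factors.

The instance has two parts. At the coarse scales, every slot has its own arm, which accounts for a horizon of order $K$. At the fine scales, arms are reused in random slots, and arms with shorter bursts are active more often.

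A few of the reused arms receive extra bursts, on which a fixed arm of the next level beats them. These arms must be avoided. By monotonicity the ordinary arms, whose columns are lower, must be avoided too. This adds $\Omega(\log K/\log\log K)$ scales to the tree.

## 6 Limitations and Future Work

We have not determined the minimax rate under plain monotonicity. Theorem 5.1 excludes the optimal dependence on $K$, but it does not exclude a bound of the form $\mathrm{poly}(K)\sqrt T$. By Corollary 4.3, an algorithm with such a bound must sometimes answer an improvement of some arms by shifting a constant amount of probability to their rivals. None of the index rules of Section 2.1 can do this.

For group monotonicity, the case $K=3$ and the exact power of $\log T$ remain open. We have not optimized the exponents $8$ and $15$.

## 7 Conclusion

Monotone selection has a provable cost in swap regret. When it protects individual arms, it rules out the optimal rate. When it protects every possible owner of a set of arms, it rules out all polynomial rates with as few as four arms, and the exponentially slow convergence of TreeSwap is unavoidable.

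## A Useful Inequalities

**Fact A.1.** *Let $A$ and $B$ be disjoint sets of rounds. Suppose that $r_t(b)\ge r_t(a)+\delta$ on $A$ and $r_t(b)\ge r_t(a)$ outside $A\cup B$. Then*
$$\delta\sum_{t\in A}p_t(a;r)\ \le\ R_a(r)+\sum_{t\in B}p_t(a;r).$$

*Proof.* Use $b$ in the definition of $R_a$, and note that $r_t(b)-r_t(a)\ge-1$ on $B$. ∎

**Fact A.2.** *Let $L$ be a set of rounds outside which all rewards vanish. Suppose that on $L$ some arm always pays $1/2$ and no arm pays more than $1/2+\gamma$. Then*
$$\sum_{t\in L}\ \sum_{a:\,r_t(a)=0}p_t(a;r)\ \le\ 2\big(\gamma|L|+\mathcal R_T\big).$$

*Proof.* Swap every arm to the one that pays $1/2$. This gains $1/2$ on each unit of the mass on the left-hand side, and loses at most $\gamma|L|$ on the remaining mass. ∎

## B Background on TreeSwap

*Proof of Proposition 4.2.* The telescoping argument is due to Dagan et al. (2024) and Peng and Rubinstein (2024). Its use for monotone bandit selection is due to Collina, Gupta and Roth (2024).

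Let $T$ be large, and put $\mu=1/\ln T$, $M=\lceil\ln^4T\rceil$ and $d=\lfloor\ln T/(2\ln M)\rfloor$. In each round, independently with probability $\mu$, the player explores a uniformly random arm. Set $\hat r_t(a)=(K/\mu)\,r_t(a)$ if $a$ is explored at time $t$, and $\hat r_t(a)=0$ otherwise.

Divide time into epochs of length $M^d\le\sqrt T$. In each epoch, run $d$ copies of exponential weights on $\hat r$. Copy $h\in\{1,\dots,d\}$ treats each block of $M^{d-h}$ rounds as one step, and restarts after every $M$ steps. When it does not explore, the player samples from the average $q_t$ of the $d$ copies.

Given the exploration draws, each copy is a softmax of nonnegative combinations of each arm's own past rewards. Raising the columns in $S$ cannot lower its probability of $S$. The algorithm is therefore group monotone.

Fix a complete epoch and a swap function $\phi$. For $0\le h\le d$, let $V_h$ be the sum, over the blocks $B$ of length $M^{d-h}$, of $\max_a\sum_{t\in B}\hat r_t(a)$. Copy $h$ is constant on these blocks, so its estimated reward after applying $\phi$ is at most $V_h$.

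Over $M$ steps with rewards in $[0,b]$, tuned exponential weights has regret at most $b\sqrt{M\ln K/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence the estimated reward of copy $h$ is at least
$$V_{h-1}-\frac K\mu M^d\sqrt{\frac{\ln K}{2M}} .$$
Averaging over $h$, the differences $V_h-V_{h-1}$ telescope to at most $V_d/d$, and $\mathbb EV_d\le KM^d$. Since $\hat r_t$ is unbiased and independent of $q_t$,
$$\mathcal R_T\le\mu T+\frac{KT}{d}+\frac{KT}{\mu}\sqrt{\frac{\ln K}{2M}}+\sqrt T=O\Big(\frac{T\log\log T}{\log T}\Big).\qquad∎$$

## C Proof of Theorem 4.1

We use the notation of Section 3. Put $\varepsilon=\mathcal R_T/N$ and $\gamma=(d+1)\delta\le1/(100nd)$. All rewards are at most $1/2+\gamma$.

### C.1 Passing from One Scale to the Next

**Lemma C.1.** *For every monotone algorithm with spillover $\sigma$ and every $h<d$,*
$$w_h-w_{h+1}\ \le\ \frac{n\varepsilon}{f\delta}+\frac{2(f+n\varepsilon)}{\delta^2}+4n(\gamma+\varepsilon)+3\sigma .$$

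*Proof.* Fix $u$ and consider the tables $r$ and $r^+$ of Definition 2. Let $P_u$ be the union of the $u$-th pieces of all slots of level $h$. Note that $G\cap J=\emptyset$, $J\subseteq P_u$ and $\mathbb E|J|=fN/n$.

**Step 1: arm $i$ has little mass on $J$.** In $r^+$, apply Fact A.1 with $a=i$, $b=3$, $A=G$ and $B=J$. This gives
$$\delta\,\mathbb E\sum_{t\in G}p_t(i;r^+)\le\varepsilon N+\frac{fN}{n}.$$

Let $t$ lie in the slot $s$. The event $t\in G$ does not depend on $\xi_s$, and $\xi_s$ affects $r^+$ only through $J\cap s$. If $t\in G$, then either $t$ precedes the $u$-th piece of $s$, or $c_s=1$ and $J\cap s$ is empty. In both cases the rows of $r^+$ before $t$ do not depend on $\xi_s$. Thus $\mathbf 1\{t\in G\}\,p_t(i;r^+)$ is independent of $\xi_s$. Since $r\le_{\{i\}}r^+$, monotonicity gives
$$\mathbb E\sum_{t\in G\cap X}p_t(i;r)\ \le\ \mathbb E\sum_{t\in G\cap X}p_t(i;r^+)\ =\ 2f\,\mathbb E\sum_{t\in G}p_t(i;r^+).$$

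Now apply Fact A.1 in $r$, with $a=i$, $b=j$, $A=J$ and $B=G\cap X$. Together with the last two displays, it gives
$$\mathbb E\sum_{t\in J}p_t(i;r)\ \le\ \frac{\varepsilon N}{\delta}+\frac{2f}{\delta^2}\Big(\varepsilon N+\frac{fN}{n}\Big).\tag{1}$$

**Step 2: comparison with simpler tables.** We use the definition of $\sigma$ three times.

- The table $r$ arises from the table defining $Q^h_i(t;I)$ by raising columns in $S=\{i,j,3\}$. Hence $p_t(\{i,j,3\};r)\ge Q^h_i(t;I)-\sigma$.
- It arises from the table defining $Q^{h+1}_j(t;J)$ by raising columns other than $j$. Taking for $S$ the complement of $\{j\}$ gives $p_t(j;r)\le Q^{h+1}_j(t;J)+\sigma$.
- In the same way, $p_t(3;r)\le Q^{h+1}_3(t;G)+\sigma$.

Therefore
$$Q^h_i(t;I)\ \le\ Q^{h+1}_j(t;J)+p_t(i;r)+Q^{h+1}_3(t;G)+3\sigma.\tag{2}$$
We will sum this inequality over $t\in J$.

**Step 3: arm $3$ has little mass on $J$.** For $t\in P_u$ in the slot $s$, we have $\mathbf 1\{t\in J\}=\xi_s\mathbf 1\{t\notin G\}$. The set $G$ is independent of $\xi$, so Fact A.2 gives
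$$\mathbb E\sum_{t\in J}Q^{h+1}_3(t;G)\ \le\ 2f\,\mathbb E\sum_{t\le N,\ t\notin G}Q^{h+1}_3(t;G)\ \le\ 4f(\gamma+\varepsilon)N.\tag{3}$$

**Step 4: the left-hand side of (2).** Let $I^-$ be the union of the slots with $\xi_s=c_s=1$. Then $I^-\subseteq I$, and $I^-$ has law $\mathcal D_h$.

Take $t\in P_u$ in the slot $s$. When $\xi_s=1$, the set $I$ contains the first $u$ pieces of $s$ for both values of $c_s$. In that case $Q^h_i(t;I)$ does not depend on $c_s$. Since $c_s$ is a fair bit,
$$\mathbb E\big[\mathbf 1\{t\in J\}\,Q^h_i(t;I)\big]=\mathbb E\big[\mathbf 1\{t\in I^-\}\,Q^h_i(t;I)\big].$$
Monotonicity gives $Q^h_i(t;I)\ge Q^h_i(t;I^-)$, and so
$$\mathbb E\sum_{t\in J}Q^h_i(t;I)\ \ge\ \mathbb E_{A\sim\mathcal D_h}\sum_{t\in A\cap P_u}Q^h_i(t;A).\tag{4}$$

**Step 5: the first term on the right-hand side of (2).** The set $J$ has the law of $A\cap P_u$ for $A\sim\mathcal D_{h+1}$. By monotonicity,
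$$\mathbb E\sum_{t\in J}Q^{h+1}_j(t;J)\ \le\ \mathbb E_{A\sim\mathcal D_{h+1}}\sum_{t\in A\cap P_u}Q^{h+1}_j(t;A).\tag{5}$$

Sum (2) over $t\in J$, take expectations, and insert (1) and (3)–(5). Then sum over $u=1,\dots,n$. The sets $P_u$ partition $\{1,\dots,N\}$, so the right-hand sides of (4) and (5) add up to $fNw_h$ and $fNw_{h+1}$. Dividing by $fN$ proves the lemma. ∎

### C.2 Proof of Theorem 4.1

Suppose, for a contradiction, that $\varepsilon\le f\delta/(100nd)$. Then
$$\frac{n\varepsilon}{f\delta}\le\frac1{100d},\qquad \frac{2(f+n\varepsilon)}{\delta^2}\le\frac{4f}{\delta^2}=\frac4{100d},\qquad 4n(\gamma+\varepsilon)\le\frac5{100d}.$$
With $\sigma\le1/(10d)$, Lemma C.1 gives $w_0-w_d\le0.4$.

At level $0$ there is one slot. When it is included, arm $i_0$ beats every other arm by at least $\delta$ in all $N$ rounds. Swapping every arm to $i_0$ shows that $\delta(1-w_0)N\le\varepsilon N$. Hence $w_0\ge0.99$.

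At level $d$ the slots are single rounds, so the event $t\in A$ is independent of $Q^d_{i_d}(t;A)$. The expected mass of $i_d$ on $\{1,\dots,N\}\setminus A$ is therefore $(1-f)w_dN$. Fact A.2 gives $(1-f)w_d\le2(\gamma+\varepsilon)$, and so $w_d\le0.03$.

These three bounds are incompatible. Therefore
$$\varepsilon>\frac{f\delta}{100nd}=\frac{1}{8\cdot10^{10}\,n^4d^8}.$$
Since $\mathcal R_T=\varepsilon N$ and $N\ge T/n$, the theorem follows. ∎

### C.3 Proof of Corollary 4.3

Take $n=\lceil T^{\alpha/6}\rceil$, so that $d\le6/\alpha$. If $\sigma\le\alpha/60$, then $\sigma\le1/(10d)$, and Theorem 4.1 gives $\mathcal R_T=\Omega(\alpha^8T^{1-5\alpha/6})$. This exceeds $T^{1-\alpha}$ for large $T$. ∎

## D Proof of Theorem 5.1

Throughout this appendix, $K$ is sufficiently large and the algorithm is monotone.

### D.1 The Random Instance

Put
$$\lambda=\lfloor\log_2K\rfloor,\qquad H=\lambda-1,\qquad m=\Big\lfloor\frac{\lambda}{40\log_2\lambda}\Big\rfloor,\qquad D=H+m,\qquad T=2^D,\qquad\delta=\lambda^{-2}.$$
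The slots of level $h\in\{0,\dots,D\}$ are the $2^h$ dyadic intervals of length $T/2^h$.

Each round will be *live* or *dead*. Each arm that we use has a level $h$ and an *active set* of rounds. It pays $1/2+h\delta$ in the live rounds of its active set and $0$ elsewhere. All the random choices below are independent.

**Coarse levels, $h<H$.** Each slot $s$ has its own arm $a_s$, with active set $s$. With probability $\lambda^{-2}$, the slot is *cut*. A round is dead if it lies in the second half of a cut slot, and live otherwise.

**Fine levels, $H\le h\le D$.** Level $h$ has $K_h=\lambda^{2+18(D-h)}$ arms. Put $f_h=\lambda/K_h$. For each arm $i$ and slot $s$ of level $h$, draw bits $\beta_{i,s}\sim\mathrm{Ber}(f_h)$ and $\zeta_{i,s}\sim\mathrm{Ber}(\lambda^{-9})$. The *base set* $B_i$ is the union of the slots with $\beta_{i,s}=1$.

Each arm $i$ of level $h<D$ draws one of three kinds of type. Here $j$ and $l$ range over the arms of level $h+1$.

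- **Plain**, with probability $1-2\lambda^{-21}$. The active set is $B_i$.
- **Type $(j)$**, with probability $\lambda^{-21}/K_{h+1}$ for each $j$. The active set $F^j$ consists of $B_i$ and of the slots $s$ with $\zeta_{i,s}=1$ whose second half lies in $B_j$.
- **Type $(j,l)$**, with probability $\lambda^{-21}/K_{h+1}^2$ for each pair. The active set consists of $F^j$ and of those first halves of level-$h$ slots that lie in $B_l$.

The arms of level $D$ are all plain. An arm named in the type of another arm is called a *target*. Types refer only to base sets, so **changing the type of $i$ changes only column $i$**.

The construction uses fewer than $2^H\le K/2$ coarse arms, and at most $2\lambda^{2+18m}\le2\lambda^2K^{0.45}\le K/2$ fine arms. The remaining arms always pay $0$. All rewards are at most $1/2+2/\lambda$.

Let $W_a$ be the mass of arm $a$ on the live rounds of its active set. We bound $\mathbb EW_a$ for each kind of arm.

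### D.2 Mass of the Coarse Arms

**Lemma D.1.** $\displaystyle\sum_{a\ \mathrm{coarse}}\mathbb EW_a\le3\lambda^6\mathcal R_T+2e^{-\lambda}T.$

*Proof.* Call a slot of level $H-1$ *covered* if each of its halves lies in the base set of some arm of level $H$. Call all coarser slots covered. A slot fails to be covered with probability at most $2(1-f_H)^{K_H}\le2e^{-\lambda}$, so the arms of uncovered slots contribute at most $2e^{-\lambda}T$.

Let $x_s$ and $y_s$ be the masses of $a_s$ on the live rounds of the first and second halves of $s$. Set both to zero if $s$ is not covered. On each half of a covered slot, some arm of the next level beats $a_s$ by $\delta$ in every live round.

If $s$ is cut, Fact A.1 with $B=\emptyset$ gives $\delta x_s\le R_{a_s}$. Since $x_s$ is independent of whether $s$ is cut, and $R_{a_s}\ge0$, we get $\mathbb Ex_s\le\lambda^4\,\mathbb ER_{a_s}$.

Applied to the second half, Fact A.1 gives $\delta y_s\le R_{a_s}+x_s$. Thus $\mathbb E(x_s+y_s)\le3\lambda^6\,\mathbb ER_{a_s}$, and we sum over $s$. ∎

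### D.3 Mass of the Fine Arms

**Lemma D.2.** *Every arm $i$ of a level $h\in\{H,\dots,D-1\}$ satisfies*
$$\mathbb EW_i\le22\lambda^{-3}f_hT+2\lambda^{15}\,\mathbb ER_i .$$

*Proof.* Write $f=f_h$, $g=f_{h+1}=\lambda^{18}f$ and $K'=K_{h+1}$. Then $gK'=\lambda$ and $fK'=\lambda^{-17}$. A given slot lies in $F^j$ with probability
$$q\le f+\lambda^{-9}g\le2\lambda^9f .$$

Let $\omega$ be the list of the types of all arms other than $i$. Let $U$ be the set of arms of level $h+1$ that are not targets in $\omega$. Call $\omega$ *regular* if $i$ is not a target and $|U|\ge K'/2$.

**Step 1: exceptional cases.** The event that $i$ is not plain contributes at most $2\lambda^{-21}(q+g)T\le6\lambda^{-3}fT$ to $\mathbb EW_i$.

Each arm names at most $3\lambda^{-21}$ targets in expectation, and consecutive fine levels differ in size by the factor $\lambda^{18}$. A given arm is therefore a target with probability at most $3\lambda^{-3}$. By Markov's inequality, $\mathbb P(|U|<K'/2)\le6\lambda^{-3}$. Since $B_i$ is independent of the types, the event that $i$ is plain and $\omega$ is not regular contributes at most $9\lambda^{-3}fT$.

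From now on, fix a regular $\omega$ and condition on it. Let $p^0_t$, $p^j_t$ and $p^{j,l}_t$ be the probabilities of playing $i$ when its type is plain, $(j)$ and $(j,l)$, with all other random choices unchanged. By monotonicity,
$$p^0_t\le p^j_t\le p^{j,l}_t.$$

Let $\rho^j$ and $\rho^{j,l}$ be the expectations of $R_i$ under the types $(j)$ and $(j,l)$, and let $\bar\rho=\mathbb E[R_i\mid\omega]$. Since $R_i\ge0$,
$$\sum_j\rho^j\le\lambda^{21}K'\bar\rho,\qquad\sum_{j,l}\rho^{j,l}\le\lambda^{21}K'^2\bar\rho.\tag{6}$$

Let $L_1$ and $L_2$ be the sets of live rounds in the first and second halves of the slots of level $h$. It remains to bound the expected sum of $p^0_t$ over $L_1\cap B_i$ and over $L_2\cap B_i$.

**Step 2: first halves.** Fix $j\in U$ and any $l$, and give $i$ the type $(j,l)$. Fact A.1 with $a=i$, $b=l$, $A=L_1\cap B_l$ and $B=F^j\setminus A$ gives
$$\mathbb E\sum_{t\in L_1\cap B_l}p^{j,l}_t\le\lambda^2\big(\rho^{j,l}+qT\big).\tag{7}$$

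Let $t$ lie in the first half of a slot $s$, and let $s'$ be the second half. Whether $s$ lies in $B_i$ or in $F^j$ is decided by the three bits $\beta_{i,s}$, $\zeta_{i,s}$ and $\beta_{j,s'}$. Neither $i$ nor $j$ is a target in $\omega$, so these bits affect only column $i$ on $s$ and column $j$ on $s'$.

If $t\in B_l$, then $i$ is active throughout the first half of $s$, whatever the three bits are. The rows before $t$ then do not depend on them. Hence $\mathbf 1\{t\in L_1\cap B_l\}\,p^{j,l}_t$ is independent of the three bits.

The event that $t$ lies in no base set of level $h+1$ is also independent of these bits, and it has probability $(1-g)^{K'}\le e^{-\lambda}$. Put
$$Y^j=e^{-\lambda}T+\lambda^2\sum_l\big(\rho^{j,l}+qT\big).$$
Summing (7) over $l$, and using this independence together with $p_t^0\le p_t^j\le p_t^{j,l}$, we obtain
$$\mathbb E\sum_{t\in L_1\cap B_i}p^0_t\le fY^j,\qquad\mathbb E\sum_{t\in L_1\cap F^j}p^j_t\le qY^j\qquad(j\in U).\tag{8}$$

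Since $\lambda^2K'q\le2\lambda^{-6}$, inequality (6) yields
$$\sum_{j\in U}Y^j\le3\lambda^{-6}K'T+\lambda^{23}K'^2\bar\rho.\tag{9}$$
Average the first bound of (8) over $j\in U$. As $|U|\ge K'/2$, this gives
$$\mathbb E\sum_{t\in L_1\cap B_i}p^0_t\le6\lambda^{-6}fT+2\lambda^6\bar\rho.\tag{10}$$

**Step 3: second halves.** Fix $j\in U$ and give $i$ the type $(j)$. Apply Fact A.1 with $a=i$, $b=j$ and $A=L_2\cap B_j\cap F^j$, taking for $B$ the other live rounds of $F^j$. Each round of $B$ lies in $L_1\cap F^j$ or in $B_i$. By (8),
$$\mathbb E\sum_{t\in L_2\cap B_j\cap F^j}p^j_t\le\lambda^2\big(\rho^j+qY^j+fT\big).$$

Consider a slot $s$ whose second half lies in $B_j$. Since $i$ is not a target, the table depends on $\beta_{i,s}$ and $\zeta_{i,s}$ only through their maximum. Given that this maximum is $1$, the probability that $\beta_{i,s}=1$ is at most $\lambda^9f$. Therefore
$$\mathbb E\sum_{t\in L_2\cap B_j\cap B_i}p^j_t\le\lambda^{11}f\big(\rho^j+qY^j+fT\big).$$

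A round lies in no $B_j$ with $j\in U$ with probability $(1-g)^{|U|}\le e^{-\lambda/2}$, independently of $B_i$. Sum over $j\in U$, and use $p^0_t\le p^j_t$, (6) and (9):
$$
\begin{aligned}
\mathbb E\sum_{t\in L_2\cap B_i}p^0_t
&\le e^{-\lambda/2}fT+\lambda^{11}f\sum_{j\in U}\big(\rho^j+qY^j+fT\big)\\
&\le e^{-\lambda/2}fT+\lambda^{15}\bar\rho+\big(6\lambda^{-3}fT+2\lambda^9\bar\rho\big)+\lambda^{-6}fT.
\end{aligned}\tag{11}
$$

For large $\lambda$, the sum of (10) and (11) is at most $7\lambda^{-3}fT+2\lambda^{15}\bar\rho$. Averaging over $\omega$ and adding the $15\lambda^{-3}fT$ of Step 1 proves the lemma. ∎

**Lemma D.3.** *The arms of level $D$ satisfy $\sum_i\mathbb EW_i\le2T/\lambda$.*

*Proof.* Condition on the types. The slots of level $D$ are single rounds. If $i$ is not a target, then $\beta_{i,t}$ affects only row $t$, so it is independent of $p_t(i;r)$. Since the probabilities in each round sum to one, these arms contribute at most $f_DT=T/\lambda$ in total. Averaging over the types, the targets contribute at most $3\lambda^{-3}K_Df_DT=3T/\lambda^2$. ∎

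### D.4 Proof of Theorem 5.1

The player's total mass is $T$. We split its expectation into five parts.

1. Dead rounds carry at most $H\lambda^{-2}T\le T/\lambda$.
2. In live rounds, the arm of level $0$ pays $1/2$. By Fact A.2, the arms that pay $0$ in these rounds carry at most $4T/\lambda+2\mathcal R_T$.
3. Active coarse arms carry at most $3\lambda^6\mathcal R_T+2e^{-\lambda}T$, by Lemma D.1.
4. Active arms of levels $H,\dots,D-1$ carry at most $22T/\lambda+2\lambda^{15}\mathcal R_T$. This follows from Lemma D.2, since $K_hf_h=\lambda$ and $m\le\lambda$.
5. Active arms of level $D$ carry at most $2T/\lambda$, by Lemma D.3.

For large $K$, adding these gives $T\le T/2+3\lambda^{15}\mathcal R_T$. Hence
$$\mathcal R_T\ge\frac{T}{6\lambda^{15}}\ge\frac{T}{6(\log_2K)^{15}}.$$

Finally, $2^mK/4\le T\le2^mK$, so $T\in[K,K^2]$ and $T\ge\frac12\,2^{m/2}\sqrt{KT}$. Since $m=\Theta(\log K/\log\log K)$, we have
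$$\frac{2^{m/2}}{12(\log_2K)^{15}}\ge K^{c/\log\log K}$$
for an absolute constant $c>0$ and all large $K$. This gives the second inequality of the theorem. ∎
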